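# Approximating separable mixed–integer sets with few coupling constraints by polylogarithmically many rounds of split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded mixed–integer sets made of any number of blocks tied together by $m$ coupling constraints. Each block distributes an integer number of units among compact convex sets and is written in disjunctive form. Examples are mixed–integer knapsack sets with finite bounds, fixed–charge single–node flow sets, and perspective formulations with indicator variables. We prove that a number of rounds of split cuts polynomial in $m$ and $\log(nU\Delta/\varepsilon)$ bounds a linear objective by $\varepsilon$ plus its maximum over the mixed–integer points that violate the coupling constraints by at most $\varepsilon$. Here $n$ is the number of integer variables, $U$ is their sum, and $\Delta$ bounds the contribution of one unit to the coupling constraints and the objective. For bounded knapsack and flow sets with integer data, the closure comes within distance $\varepsilon$ of the exact convex hull. We also show that the tolerance, a logarithmic dependence on $\Delta/\varepsilon$, and the disjunctive form cannot be dispensed with.

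**Key words.** Mixed–integer programming – knapsack sets – fixed–charge flow sets – mixed–integer rounding – split rank

## 1. Introduction

We ask how many rounds of mixed–integer rounding (MIR) cuts it takes to recover the convex hull of the mixed–integer knapsack set

$$K=\{(x,w)\in\mathbb Z_+^I\times\mathbb R_+^C:\ ax+gw\le b,\ x\le u,\ w\le v\}$$

and of related sets from which cutting planes are customarily derived. We assume finite bounds and treat these sets together.

Let $N=\{1,\dots,n\}$ be a set of *options*, partitioned into *blocks* $N_1,\dots,N_r$. Block $j$ has a positive integer number $u_j$ of units, and $U=\sum_j u_j$. Option $i$ has a nonempty compact convex set $F_i$ of any dimension. Let

$$D=\Big\{(x,w):\ x\ge0,\quad \sum_{i\in N_j}x_i=u_j\ \ (j\le r),\quad w_i\in x_iF_i\ \ (i\in N)\Big\},$$

and let $D_I$ be the set of points of $D$ with integer $x$. The blocks are coupled by a linear map $\Lambda(x,w)=\sum_i(a_ix_i+G_iw_i)\in\mathbb R^m$ and a closed convex set $Z\subseteq\mathbb R^m$. We put

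$$P=\{p\in D:\ \Lambda p\in Z\},\qquad S_\varepsilon=\{p\in D_I:\ \operatorname{dist}(\Lambda p,Z)\le\varepsilon\}.$$

Thus $S_0$ is the feasible set and $P$ is its relaxation. A bounded integer variable is a block with two options. A bounded continuous variable is a block with one option and one unit. A fixed–charge arc $0\le w_i\le v_ix_i$ is an option with $F_i=[0,v_i]$.

Much polyhedral work on such sets aims at cuts that MIR does not give. Atamtürk [1] points out that MIR cuts hold for a group relaxation, which discards bounds, and obtains stronger facets of $conv(K)$ by superadditive lifting. Mingling [2] continues this work, and flow covers and their liftings [17, 25] play the same role for flow sets. Yet several structured families turn out to be MIR cuts [22], and in experiments exact separation over knapsack hulls adds little to MIR bounds [16]. Our goal is to bound how far any inequality obtained from such a polyhedral study can lie beyond MIR.

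For rational polyhedra, the MIR closure is the split closure [12, 23]. With $n$ binary variables, $n$ rounds give the hull [3]. With general integer and continuous variables, the closures converge [13, 24], though not always finitely [11]. The closest earlier work is that of Bhardwaj and Narayanan [4], who prove that the split rank of a pure integer polyhedron is polynomial in its input length; see also [5]. For the 0–1 knapsack, a linear number of Sherali–Adams rounds can leave a gap near 2, while Lasserre level $t$ guarantees a factor $1+O(1/t)$ [19]. Any fixed number of Chvátal–Gomory rounds leaves an unbounded gap for its covering version [14].

Our main result, Theorem 2, states that the $T$th split closure $P^{(T)}$ satisfies

$$\max_{P^{(T)}}\zeta\ \le\ \max_{S_\varepsilon}\zeta+\varepsilon$$

for a linear objective $\zeta$, where $T$ is polynomial in $m$ and $\log(nU\Delta/\varepsilon)$. Here $\Delta$ bounds the contribution of one unit to $\Lambda$ and $\zeta$. For fixed $m$, the number of rounds is therefore polylogarithmic in the number of variables. The data may be real, and the bound does not depend on how the sets $F_i$ and $Z$ are described. The Shapley–Folkman lemma [26] shows that a point of $P$ can be rounded with an error of about $m$ units. Theorem 2 shows that split cuts quickly remove this remaining error, up to a tolerance.

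One difficulty is that the model has many rows even when $m=1$. In a flow set, optimizing out the continuous variables can leave a function of as many independent linear forms as there are arcs. We use Fourier analysis to show that a point that cannot be rounded reveals an obstruction, and that only polylogarithmically many integer forms are needed to remove all obstructions. The method borrows from Fourier proofs of integer feasibility [6, 21] and from the use of dissociated frequencies in [7]. The continuous variables are handled by a dichotomy. Either they have enough room to absorb an obstruction, or a small linear penalty keeps them from changing it.

In Section 2 we prepare the tools. Section 3 contains the main results. In Section 4 we specialize them to knapsack sets, flow sets, and other models. Section 5 gives lower bounds.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $h_E$ is the support function of $E$. For real $t$, we let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$ and $e(t)=\exp(2\pi\sqrt{-1}\,t)$. We write $x(J)=\sum_{i\in J}x_i$ and $\max\emptyset=-\infty$. Constants in $O(\cdot)$ are absolute.

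## 2. Preliminaries

The split closure of a compact convex set $Q$ of points $(x,w)$ is

$$Q^{(1)}=\bigcap_{y\in\mathbb Z^n,\ y_0\in\mathbb Z}conv\{(x,w)\in Q:\ yx\le y_0\ \text{ or }\ yx\ge y_0+1\}.$$

We put $Q^{(0)}=Q$ and $Q^{(t+1)}=(Q^{(t)})^{(1)}$. These sets are compact and convex, and they are monotone in $Q$. The following version of the example in [11] shows what can be hoped for.

*Example 1.* For $h\ge1$ let

$$Q_h=\{(x,w)\in\mathbb R^3\times\mathbb R:\ x_1+x_2+x_3=2,\ \ 0\le w\le hx_i\ \ (i=1,2,3)\}.$$

This is an instance of $P$ with $m=3$, and $w\le\varepsilon$ on $S_\varepsilon$. The base $w=0$ has integer vertices, so it lies in every closure. Let $c=(\frac23,\frac23,\frac23)$ and suppose that $(c,4w)\in Q_h^{(t)}$.

If $y\in\mathbb Z^3$ and $yc\notin\mathbb Z$, then $\langle yc\rangle=\frac13$ and $y$ has two different entries. Hence $y(c+d)\in\mathbb Z$ for some $d=\lambda(e_i-e_{i'})$ with $|\lambda|\le\frac13$. The point $(c+d,2w)$ is in $Q_h^{(t)}$, being the midpoint of $(c,4w)$ and the base point $(c+2d,0)$. Averaging it with the base point $(c-d,0)$ shows that $(c,w)$ survives the split. Consequently $(c,\frac23h\,4^{-t})\in Q_h^{(t)}$ for all $t$. A tolerance is therefore necessary, and reaching it takes $\Omega(\log(h/\varepsilon))$ rounds. □

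### 2.1. Making a few linear forms integer

We use the following transference theorem.

**Theorem 1.** [18] *There is an absolute constant $\kappa\ge1$ with the following property. For every full–rank lattice $\Gamma\subset\mathbb R^d$ and $z\in\mathbb R^d$, some $\lambda\ne0$ in the dual lattice satisfies $\langle\lambda z\rangle\ge|\lambda|\operatorname{dist}(z,\Gamma)/(\kappa d^2)$.*

The next proposition should be viewed as an approximate counterpart of the theorem of [4]. We prove it because we need it for arbitrary convex sets. For $q=(x,w)$ we write $Mq$ for $Mx$.

**Proposition 1.** *Let $Q$ be compact and convex, $\rho\ge1$, and $0<\tau\le\frac12$. Let $M\in\mathbb Z^{d\times n}$ satisfy $\|Mq\|_\infty\le\rho$ on $Q$, and let $s$ be affine with $s\le1$ on $Q$. There is $T_0=O(d^6\log(d\rho/\tau))$ such that, for every $p\in Q^{(T_0)}$ with $s(p)\ge0$, some $p'\in Q$ has $s(p')\ge s(p)-\tau$ and all entries of $Mp'$ within $\tau$ of integers.*

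*Proof.* Suppose that there is no such $p'$. Let $\sigma=(s-s(p)+\tau)/2$, so that $\sigma\le1$ on $Q$ and $\sigma(p)=\tau/2$. Let $Q_+=\{q\in Q:\sigma(q)\ge0\}$. For a unit vector $g$ define

$$\ell_g(z)=\tau+h_{MQ_+}(g)-gz.$$

Then $\tau\le\ell_g\le3\rho\sqrt d$ on $MQ_+$. Every integer point is at distance greater than $\tau$ from $MQ_+$, so some $\ell_g$ is negative there. For $q\in Q$ with $\sigma(q)>0$ let

$$\Psi(q)=\max_{|g_1|=\dots=|g_d|=1}\ \frac{|\det(g_1,\dots,g_d)|\ \sigma(q)^{2d}}{\prod_j\ell_{g_j}(Mq)}.$$

We have $\Psi\le\tau^{-d}$ and $\Psi(p)\ge(\tau/2)^{2d}(3\rho\sqrt d)^{-d}$. To reach a contradiction, it suffices to prove the following: if $q\in Q^{(t+1)}$ and $\sigma(q)>0$, then some $q^+\in Q^{(t)}$ has $\sigma(q^+)>0$ and

$$\ln\Psi(q^+)\ge\ln\Psi(q)+1/(24\kappa^2d^5).\tag{1}$$

Let $z=Mq$, let $g_1,\dots,g_d$ attain $\Psi(q)$, and let $H$ have rows $g_j/\ell_{g_j}(z)$. By maximality and Cramer's rule, each $g/\ell_g(z)$ is a combination of the rows of $H$ with coefficients in $[-1,1]$. Every $z'\in\mathbb Z^d$ has $g(z'-z)>\ell_g(z)$ for some $g$, and so $|H(z'-z)|>d^{-1/2}$.

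Theorem 1 for the lattice $H\mathbb Z^d$ and the point $Hz$ gives $\lambda\ne0$ such that $y=\lambda H$ is integer and $\langle yz\rangle\ge|\lambda|/(\kappa d^{5/2})$. Using the split with normal $yM$, write $q=\lambda_1q_1+\lambda_2q_2$ as a convex combination of points of $Q^{(t)}$ on its two sides. Since $|y(Mq_k-z)|\ge\langle yz\rangle$, we have

$$|H(Mq_k-z)|\ge1/(\kappa d^{5/2}),\qquad k=1,2.\tag{2}$$

If $\sigma$ is positive at both points, let $q^+=q_k$ with probability $\lambda_k\sigma(q_k)/\sigma(q)$. Otherwise, say $\sigma(q_2)\le0$, let $q^+=q_1$. In both cases every affine $f$ that is nonnegative on $Q_+$ satisfies

$$\mathbb E\,[f(q^+)/\sigma(q^+)]\le f(q)/\sigma(q).\tag{3}$$

In the first case equality holds. In the second, $q=\lambda' q_1+(1-\lambda')q_0$ for some $q_0\in Q_+$ with $\sigma(q_0)=0$. Then $\sigma(q)=\lambda'\sigma(q_1)$ and $f(q)\ge\lambda' f(q_1)$, which gives (3).

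Let $e^{\alpha_j}$ be the factor by which $f/\sigma$ changes from $q$ to $q^+$, where $f=1$ for $j=0$ and $f=\ell_{g_j}\circ M$ for $j\ge1$. Let $\omega(\alpha)=e^\alpha-1-\alpha$, and note that $\omega(\alpha)\ge\min\{\alpha^2,1\}/3$. By (3), $\mathbb Ee^{\alpha_j}\le1$. Therefore

$$\mathbb E\ln\frac{\Psi(q^+)}{\Psi(q)}\ \ge\ \mathbb E\Big[-d\alpha_0-\sum_{j\ge1}\alpha_j\Big]\ \ge\ \mathbb E\Big[d\,\omega(\alpha_0)+\sum_{j\ge1}\omega(\alpha_j)\Big].$$

If some $|\alpha_j|\ge\frac12$, the last bracket is at least $\frac1{12}$. Otherwise the $j$th entry of $H(Mq^+-z)$, which equals $1-e^{\alpha_j-\alpha_0}$, has square at most $8(\alpha_j^2+\alpha_0^2)$. By (2), the bracket is then at least $1/(24\kappa^2d^5)$. Hence some outcome satisfies (1). □

### 2.2. Vectors of small total weight

A few forms can enforce the integrality of many variables whose sum is small. We use the set system of Kautz and Singleton [20].

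**Lemma 1.** *Let $L$ be a positive integer, $n\le2^L$, $\nu\ge1$, and $0<\tau<\frac14$. There is a family $\mathcal H$ of at most $64\nu^2L^2$ subsets of $N$ with the following property. If $x\ge0$, $x(N)\le\nu$, and $\langle x(H)\rangle\le\tau$ for all $H\in\mathcal H$, then $\langle x_i\rangle\le n\tau$ for all $i$.*

*Proof.* Take a field with $q$ elements, where $4\nu L\le q<8\nu L$. Assign distinct polynomials $P_i$ of degree less than $L$ to the indices. Let $\mathcal H$ consist of the $q^2$ sets $\{i:P_i(a)=b\}$.

Two polynomials agree at fewer than $L$ points. Averaging over $a$, each $i$ lies in a member $H_i$ with $x(H_i\setminus\{i\})\le\nu L/q\le\frac14$. If $x_i\le\frac12$, then $x(H_i)\le\frac34$, which forces $x_i\le\tau$. So every entry is at most $\tau$ or greater than $\frac12$. For any $i$, the other entries in $H_i$ are therefore at most $\tau$, and the claim follows. □

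### 2.3. Room for the continuous variables

For a compact convex set $C$ and $c_0\in C$, the set $R=(C-c_0)\cap(c_0-C)$ is the Macbeath region of $c_0$, translated to the origin. If $R$ is thin in some direction, then movement in that direction is bounded by an affine function that is small at $c_0$.

**Lemma 2.** *For every $\theta$ and $\delta>0$ there is an affine $f$ with $f(c)\ge|\theta(c-c_0)|$ on $C$ and $f(c_0)\le2h_R(\theta)+\delta$.*

*Proof.* Let $G$ be the convex hull of the graph of $|\theta(c-c_0)|$ over $C$. If $(c_0,t)\in G$, then $t=\mathbb E|\theta V|$ for a random $V\in C-c_0$ with mean zero. The vectors $v=\mathbb E[V\mathbf 1_{\theta V>0}]$ and $-v=\mathbb E[V\mathbf 1_{\theta V\le0}]$ both lie in $C-c_0$. Hence $v\in R$ and $t=2\theta v\le2h_R(\theta)$.

Now separate $(c_0,2h_R(\theta)+\delta)$ strictly from the closed convex set of points on or below $G$. The separating hyperplane is not vertical because $c_0\in C$, and it is the graph of the required $f$. □

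After options of small total weight are discarded, each remaining unit supplies only a small part of the total room.

**Lemma 3.** *Let $R_i\subseteq\mathbb B\subset\mathbb R^m$, $i\in I_0$, be nonempty compact convex sets symmetric about the origin. Let $x\ge0$, $x(I_0)\le U$, and $\delta,\eta>0$. Put $E(I)=\delta\mathbb B+\sum_{i\in I}x_iR_i$. There is $I\subseteq I_0$ with $R_i\subseteq\eta E(I)$ for all $i\in I$ and*

$$x(I_0\setminus I)\le(2m/\eta)\ln(1+U/\delta).$$

*Proof.* Start with $I=I_0$, and delete an index $i$ as long as some $v\in R_i$ lies outside $\eta E(I)$. Such an index has $\eta x_i<1$, because $x_iR_i\subseteq E(I)$.

By symmetry, every chord of $E(I\setminus\{i\})$ parallel to $v$ is shorter than $2|v|/\eta$. Adding the segment $x_i[-v,v]$ lengthens each of these chords by $2x_i|v|$. Thus the deletion divides the volume by at least $1+\eta x_i\ge e^{\eta x_i/2}$. The bound follows because $\delta\mathbb B\subseteq E(I)\subseteq(\delta+U)\mathbb B$ throughout. □

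## 3. Convergence of the split closures

Until Theorem 2, we assume that $C_i=a_i+G_iF_i\subseteq\mathbb B$ for all $i$, and we fix $0<\varepsilon\le1$. A point $p\in D$ is *roundable* if $|\Lambda p-\Lambda q|\le\varepsilon$ for some $q\in D_I$.

For $p=(x,w)\in D$, choose $c_i\in C_i$ with $x_ic_i=a_ix_i+G_iw_i$; the choice is arbitrary if $x_i=0$. Then $\Lambda p=\sum_ix_ic_i$. For any affine $f$, the quantity $x_if(c_i)$ is a linear function of $p$.

Let $L$ be the least integer that exceeds a sufficiently large absolute constant and satisfies

$$2^L\ge(nUL^7/\varepsilon)^m.\tag{4}$$

Then $m\le L=O(m\log(2mnU/\varepsilon))$. We set

$$\eta=L^{-3},\qquad\tau=2^{-5L},\qquad\Theta=6L^2/\varepsilon.$$

By (4), each of $n$, $1/\varepsilon$, and $U(\Theta+2)$ is at most $2^L$.

### 3.1. Records of obstructions

We say that $\theta$ is *spanned* by $\theta^1,\dots,\theta^k$ if it is within distance $\eta$ of $\sum_h\epsilon_h\theta^h$ for some $\epsilon\in\{0,\pm1\}^k$.

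**Definition 1.** *A record consists of a set $J\subseteq N$ and, for $h=1,\dots,k$, vectors $\theta^h\in\mathbb R^m$, $\alpha^h\in\mathbb R^r$, $y^h\in\mathbb Z^n$ and affine functions $f_i^h\ge0$ on $C_i$, $i\notin J$, such that*

1. *$|\theta^h|\le\Theta$ and $\|y^h\|_\infty\le\Theta+2$,*
2. *$|\theta^hc-\alpha^h_j-y^h_i|\le\eta+f^h_i(c)$ for all $j$, $i\in N_j\setminus J$, and $c\in C_i$,*
3. *$\theta^h$ is not spanned by $\theta^1,\dots,\theta^{h-1}$.*

Condition 2 says that, outside $J$, the aggregated row $\theta^h\Lambda$ is close to the integer form $y^hx$, up to a constant for each block.

**Lemma 4.** *Every record has $k<L$.*

*Proof.* Otherwise, by condition 3, the $2^L$ subset sums of $\theta^1,\dots,\theta^L$ are more than $\eta$ apart. They lie in $L\Theta\,\mathbb B$. Comparing volumes gives $2^L\le(1+2L\Theta/\eta)^m\le(13L^6/\varepsilon)^m$, contrary to (4). □

For a record and a point $p\in D$, we put

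$$\varphi_i=\sum_hf_i^h\quad(i\notin J),\qquad B=\{i\notin J:\ \varphi_i(c_i)>\eta\}.$$

### 3.2. Rounding a point or extending the record

In this subsection we fix a record and a point $p\in D$ such that

$$\langle y^hx\rangle\le\tau\ \ (h\le k),\qquad\langle x_i\rangle\le n\tau\ \ (i\in J),\qquad\sum_{i\in B}x_i\varphi_i(c_i)<\eta.\tag{5}$$

For $i\in J$, let $\hat x_i$ be the integer nearest to $x_i$. Then $t_j=u_j-\hat x(N_j\cap J)$ is a nonnegative integer within $n^2\tau$ of $x(N_j\setminus J)$. Define $\hat x$ on $N_j\setminus J$ by scaling $x$ to have sum $t_j$, taking zero if $t_j=0$. We obtain

$$\|x-\hat x\|_1\le2n^2\tau,\qquad\hat x_i\le2x_i\quad(i\notin J).\tag{6}$$

Define a random integer vector $X$ as follows. Set $X_i=\hat x_i$ on $J$. In each block $j$, independently, assign each of $t_j$ units to option $i\in N_j\setminus J$ with probability $\hat x_i/t_j$. Let

$$Y=\sum_i(X_i-\hat x_i)c_i,\qquad\chi(\theta)=\mathbb E\,e(\theta Y).$$

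Note that $|Y|\le2U$. Products over blocks below omit those with $t_j=0$.

**Lemma 5.** *If $\theta$ is spanned by $\theta^1,\dots,\theta^k$ and $|\chi(\theta)|\ge e^{-3L}$, then $\operatorname{Re}\chi(\theta)>0$.*

*Proof.* With the coefficients $\epsilon_h$ that span $\theta$, let $y=\sum_h\epsilon_hy^h$ and $\alpha=\sum_h\epsilon_h\alpha^h$. For $i\in N_j\setminus J$ put $r_i=\theta c_i-\alpha_j-y_i$. Condition 2 and Lemma 4 give $|r_i|\le L\eta+\varphi_i(c_i)$. Hence $|r_i|\le2L\eta$ outside $B$, and $|r_i|\le2L\varphi_i(c_i)$ on $B$. By (5) and (6), the numbers $\beta_j=\sum_{i\in B\cap N_j}\hat x_i|r_i|$ have sum at most $4L\eta$.

Let $\xi_j$ equal $r_i$ with probability $\hat x_i/t_j$. The vector $X-\hat x$ vanishes on $J$ and sums to zero on each block, and $yX$ is an integer. Therefore

$$\chi(\theta)=e(-y\hat x)\prod_j\big(\mathbb E\,e(\xi_j-\mathbb E\xi_j)\big)^{t_j}.\tag{7}$$

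Let $\xi'_j$ be $\xi_j$ with its values on $B$ replaced by zero, and let $V_j$ be its variance. This replacement changes $\mathbb E\,e(\xi_j-\mathbb E\xi_j)$ by at most $4\pi\beta_j/t_j$. Since $|\xi_j'|\le2L\eta$, Taylor expansion gives, with complex error terms,

$$\ln\mathbb E\,e(\xi_j-\mathbb E\xi_j)=-2\pi^2V_j\,(1+O(L\eta))+O(\beta_j/t_j).$$

With $V=\sum_jt_jV_j$, the product in (7) is thus $\exp\big(-2\pi^2V(1+O(L\eta))+O(L\eta)\big)$. The assumption on $|\chi(\theta)|$ implies $V=O(L)$. So the argument of the product is $O(L^2\eta)=O(1/L)$.

Finally, $\langle y\hat x\rangle\le L\big(\tau+2n^2\tau(\Theta+2)\big)=O(1/L)$ by (5) and (6). For large $L$, the argument of $\chi(\theta)$ is therefore less than $\pi/2$ in absolute value. □

Now let $R_i=(C_i-c_i)\cap(c_i-C_i)$, which lies in $\mathbb B$. Apply Lemma 3 to $\hat x$ on $N\setminus J$ with $\delta=\varepsilon/2$. We get a set $I\subseteq N\setminus J$ such that

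$$E=\tfrac\varepsilon2\mathbb B+\sum_{i\in I}\hat x_iR_i,\qquad R_i\subseteq\eta E\ \ (i\in I),\qquad\hat x(N\setminus(J\cup I))\le2L^4.\tag{8}$$

**Lemma 6.** *If $p$ is not roundable, then some $\theta$ satisfies $h_E(\theta)\le3L^2$, $|\chi(\theta)|\ge e^{-3L}$, and $\operatorname{Re}\chi(\theta)<0$.*

*Proof.* We first show that the room $E$ survives rounding. Let $E_X=\frac\varepsilon2\mathbb B+\sum_{i\in I}X_iR_i$. If $h_E(\theta)=1$, then $h_{E_X}(\theta)$ has mean 1. By (8), it is a nonnegative constant plus a sum of independent variables in $[0,\eta]$. By Bernstein's inequality, it lies outside $[\frac34,\frac54]$ with probability at most $2e^{-1/(40\eta)}$.

The unit sphere of the norm $h_E$ has a $\frac18$–net with at most $17^m$ points. If $h_{E_X}\in[\frac34,\frac54]$ on the net, then on the whole sphere it is at most $\frac{10}7$, and hence at least $\frac34-\frac{10}{56}>\frac12$. Thus $\frac12E\subseteq E_X$, except with probability at most $2\cdot17^me^{-L^3/40}\le e^{-3L}$.

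Suppose that an outcome has $\frac12E\subseteq E_X$ and $Y\in\frac12E$. Then

$$\sum_i\hat x_ic_i=\sum_iX_ic_i-Y\ \in\ \sum_iX_iC_i+\tfrac\varepsilon2\mathbb B\ \subseteq\ \Lambda D_I+\tfrac\varepsilon2\mathbb B.$$

By (6), the left side is within $\varepsilon/2$ of $\Lambda p$, so $p$ would be roundable. Therefore $\Pr(Y\in\frac12E)\le e^{-3L}$.

By John's theorem, there is a centred ellipsoid $\Omega$ with $\Omega\subseteq E\subseteq\sqrt m\,\Omega$. Let $\|\cdot\|_\Omega$ be the norm with unit ball $\Omega$. Draw $\theta$ with density proportional to $\exp(-\pi h_\Omega(\theta)^2/(4L))$. Taking the Fourier transform of this Gaussian gives

$$\mathbb E_\theta\operatorname{Re}\chi(\theta)=\mathbb E\exp(-4\pi L\|Y\|_\Omega^2)\le e^{-3L}+e^{-\pi L}\le2e^{-3L}.\tag{9}$$

We need two estimates for $\theta$. First, $\mathbb E\exp(\pi h_\Omega(\theta)^2/(8L))=2^{m/2}$, so Markov's inequality gives

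$$\Pr(h_E(\theta)>3L^2)\le\Pr(h_\Omega(\theta)>3L)\le e^{-3L}.$$

Second, consider the event $h_\Omega(\theta)\le\varepsilon/(40U\sqrt m)$. On it, $|\theta|\le2h_E(\theta)/\varepsilon\le1/(20U)$, and so $\operatorname{Re}\chi(\theta)\ge\frac12$. In coordinates where $h_\Omega$ is Euclidean, the event contains a cube of side $\varepsilon/(20Um)$ on which the density is at least $\frac12(4L)^{-m/2}$. By (4), its probability is at least $2^{-L}$.

If no $\theta$ as in the statement existed, the left side of (9) would be at least $2^{-L-1}-2e^{-3L}$. This contradicts (9). □

**Proposition 2.** *Suppose that (5) holds and $p$ is not roundable. Then the record can be extended by one entry $(\theta,\alpha,y,f)$, with $J$ enlarged by a set $J^+\subseteq N\setminus J$, so that*

$$x(J^+)\le2L^7,\qquad\sum_{i\notin J\cup J^+}x_if_i(c_i)\le7L^2.$$

*Proof.* Take $\theta$ from Lemma 6. By Lemma 5 it is not spanned, and $|\theta|\le2h_E(\theta)/\varepsilon\le\Theta$.

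For $t_j>0$, write $\sum_{i\in N_j\setminus J}(\hat x_i/t_j)\,e(\theta c_i)=\psi_j\,e(\alpha_j)$ with $\psi_j\ge0$ and $\alpha_j\in[0,1)$. For $t_j=0$, let $\alpha_j=0$. Since $\cos2\pi t\le1-8\langle t\rangle^2$, we have

$$e^{-3L}\le|\chi(\theta)|=\prod_j\psi_j^{t_j}\le\exp\Big(-8\sum_j\sum_{i\in N_j\setminus J}\hat x_i\langle\theta c_i-\alpha_j\rangle^2\Big).$$

Hence the options $i\notin J$ with $\langle\theta c_i-\alpha_j\rangle>\eta$ have total $\hat x$–weight at most $L/\eta^2=L^7$. Let $J^+$ consist of these options together with $N\setminus(J\cup I)$. By (6) and (8), $x(J^+)\le2L^7$.

For $i\in N_j\setminus(J\cup J^+)$, let $y_i$ be the integer nearest to $\theta c_i-\alpha_j$, and take $f_i$ from Lemma 2 at the point $c_i\in C_i$ with $\delta=1/U$. Set the other entries of $y$ to zero. Conditions 1–3 hold. All these options belong to $I$, so

$$\sum_{i\notin J\cup J^+}x_if_i(c_i)\le2h_E(\theta)+2\Theta\|x-\hat x\|_1+1\le7L^2.\qquad\square$$

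### 3.3. The main theorem

We now alternate between Propositions 1 and 2. A linear penalty keeps the record useful when the point moves.

**Proposition 3.** *There is $T_1=O(L^{130})$ with the following property. Let $Q\subseteq D$ be compact and convex, and let $s_0$ be affine with $s_0\le1$ on $Q$. If $s_0\ge\frac12$ at some point of $Q^{(T_1)}$, then $s_0>0$ at some roundable point of $Q$.*

*Proof.* With a record we associate the affine function

$$s(p)=s_0(p)-L^{-6}\Big(\sum_{i\notin J}x_i\varphi_i(c_i)+\frac\eta2\,x(J)\Big).$$

On $Q$ we have $s\le s_0\le1$, and $s(p)\ge0$ implies $x(J)\le2L^9$.

Take $\mathcal H$ from Lemma 1 with $\nu=2L^9$. The *forms* of the record are $y^hx$ for $h\le k$ and $x(H\cap J)$ for $H\in\mathcal H$. There are $O(L^{20})$ of them, and they are bounded by $2^L$ on $D$. Proposition 1 therefore applies to every record with a common $T_0=O(L^{121})$. Let $T_1=3L^9T_0$.

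Start with the empty record and the given point, and perform at most $3L^9$ stages. Stage $t$ applies Proposition 1 to $Q^{(T_1-tT_0)}$, with the current forms and the current $s$. This moves the current point to a point $p\in Q^{(T_1-tT_0)}$ at which all forms are within $\tau$ of integers. It lowers the value of $s$ by at most $\tau$.

Provided that $s(p)\ge0$, Lemma 1 applied to the restriction of $x$ to $J$ shows that the first two conditions of (5) hold. If $p$ is roundable, we stop. Otherwise we change the record in one of two ways.

(i) If $\sum_{i\in B}x_i\varphi_i(c_i)\ge\eta$, we add $B$ to $J$. Since $\varphi_i(c_i)>\eta$ on $B$, this raises $s(p)$ by at least $L^{-6}\eta/2=1/(2L^9)$.

(ii) Otherwise (5) holds, and we extend the record by Proposition 2. This lowers $s(p)$ by at most $L^{-6}(7L^2+L^4)\le2L^{-2}$.

By Lemma 4, case (ii) occurs fewer than $L$ times. All losses together are thus at most $2/L+3L^9\tau\le\frac14$. So the current value of $s$ never falls below $\frac14$, which justifies every stage.

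If we never stopped, case (i) would occur at least $2L^9$ times and the value of $s$ would exceed 1. Hence we stop, at a roundable point with $s_0\ge s\ge\frac14$. □

We now drop the normalization of the sets $C_i$.

**Theorem 2.** *Let $0<\varepsilon\le1\le\Delta$ and $\zeta(x,w)=\sum_i(\pi_ix_i+\mu_iw_i)$. Suppose that $|a_i+G_iw|\le\Delta$ and $|\pi_i+\mu_iw|\le\Delta$ for all $i\in N$ and $w\in F_i$. There is*

$$T=O\big((m\log(2mnU\Delta/\varepsilon))^{131}\big),$$

*depending only on $m$, $n$, $U$, and $\Delta/\varepsilon$, such that*

$$\max_{P^{(T)}}\zeta\ \le\ \max_{S_\varepsilon}\zeta+\varepsilon.$$

*In particular, $P^{(T)}=\emptyset$ if $S_\varepsilon=\emptyset$.*

*Proof.* Apply the preceding results to the map $(\Lambda,\zeta)/(2\Delta)$ into $\mathbb R^{m+1}$, with tolerance $\varepsilon/(4\Delta)$. For every roundable $p\in P$ there is then $q\in S_\varepsilon$ with $\zeta(p)\le\zeta(q)+\varepsilon/2$. If $S_\varepsilon=\emptyset$, Proposition 3 with $s_0=1$ gives $P^{(T_1)}=\emptyset$.

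Otherwise let $\zeta^*=\max_{S_\varepsilon}\zeta+\varepsilon/2$ and $\gamma_t=\max_{P^{(t)}}\zeta-\zeta^*$. If $\gamma_t>0$, apply Proposition 3 to $Q=P^{(t)}$ and $s_0=(\zeta-\zeta^*)/\gamma_t$. No roundable point of $Q$ has $s_0>0$, so $\gamma_{t+T_1}\le\gamma_t/2$. Since $\gamma_0\le2U\Delta$, we have $\gamma_T\le\varepsilon/2$ for $T=T_1\lceil\log_2(4U\Delta/\varepsilon)\rceil$. □

*Remark 1.* Suppose that $P$ is one of many relaxations of a larger problem, obtained for instance by aggregating rows. By monotonicity, the $T$th closure of the larger problem satisfies the conclusion of Theorem 2 for all such relaxations with the given parameters simultaneously.

## 4. Special cases

### 4.1. Knapsack and fixed–charge flow sets

With integer data, the tolerance in the constraints can be removed. Let $\mathcal G$ be a partition of $I$, and consider the set $S$ of points $(x,w)\in\mathbb Z^I_+\times\mathbb R^C$ with

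$$Ax+Gw\le b,\qquad x(H)\le u_H\ \ (H\in\mathcal G),\qquad l_kx_{i(k)}\le w_k\le v_kx_{i(k)}\ \ (k\in C).\tag{10}$$

Here $A$ and $G$ have $m$ rows, $u_H\ge1$, $l\le v$, $i(k)\in I\cup\{0\}$, and $x_0=1$. For $m=1$ this includes $K$ with finite bounds, knapsacks with generalized upper bounds, and single–node flow sets with binary or bounded integer capacity variables.

**Corollary 1.** *Suppose that (10) has $n$ variables and that its data are integers of absolute value at most $\Delta$, where $\Delta\ge1$. Let $P$ be its LP relaxation and $0<\varepsilon\le1$.*

1. *For some $T$ polynomial in $m$ and $\log(n\Delta/\varepsilon)$, every point of $P^{(T)}$ is within $\ell_1$–distance $\varepsilon$ of $conv(S)$.*
2. *If $C=\emptyset$, every valid inequality with integer coefficients of absolute value at most $\Delta$ has split rank polynomial in $m$ and $\log(n\Delta)$.*

*Proof.* Add a slack option to each $H$, and add a block with one option and one unit for $x_0$. This does not change the splits. Let $F_i$ be the product of the intervals $[l_k,v_k]$ with $i(k)=i$. There are at most $2n+1$ options, and $U\le n\Delta+1$. For objectives with coefficients in $[-1,1]$, each unit contributes at most $2mn\Delta^2$.

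Let $\Gamma=(m\Delta)^m$ and $\delta=\varepsilon/(2mn^2\Gamma)$, and take $(x,w)\in S_\delta$. With $x$ fixed, (10) is an integer system in $w$ whose matrix has subdeterminants at most $\Gamma$ in absolute value. The point $w$ violates at most $m$ of its rows, each by at most $\delta$.

If this system were infeasible, it would have a Farkas certificate with integer multipliers at most $\Gamma$. That would give $0\le-1+m\Gamma\delta<0$, so the system is feasible. By [10, Theorem 5], changing the right–hand side of such a system by at most $\delta$, when both systems are feasible, leaves every solution within $\ell_\infty$–distance $n\Gamma\delta$ of a solution of the other. Hence $(x,w)$ is within $\ell_1$–distance $\varepsilon/2$ of $S$.

Theorem 2 with tolerance $\delta$ now gives $\max_{P^{(T)}}\zeta\le\max_S\zeta+\varepsilon$ for all objectives with coefficients in $[-1,1]$. By separation, this is part 1. For part 2, take $\varepsilon=1/(2\Delta)$ and use one more round to round down the right–hand side. □

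Under these assumptions, every facet–defining inequality of $conv(S)$, scaled to have largest coefficient 1 in absolute value, holds up to $\varepsilon$ after $T$ rounds of MIR. This covers the lifted inequalities of [1] and the lifted flow covers of [17], as well as facets for which no formula is known.

### 4.2. Nonlinear blocks

Let an activity $w\in[l,v]$ have a continuous convex cost $f(w)$ and be switched on by an indicator variable. With

$$F_i=\{(w,t):\ l\le w\le v,\ \ f(w)\le t\le\max\nolimits_{[l,v]}f\},$$

the constraint $w_i\in x_iF_i$ is the perspective formulation [15], with a bound on the epigraph variable. Theorem 2 applies to any number of such activities under $m$ resource or cardinality constraints. The number of rounds depends on the cost functions only through their magnitude.

### 4.3. Block–angular programs

Consider $r$ bounded mixed 0–1 linear blocks, each with at most $k$ binary variables, linked by $m$ rows. The disjunctive, or Dantzig–Wolfe, reformulation has one option for each feasible binary assignment of a block. Thus $n\le r2^k$ and $U=r$. If splits on the option variables are allowed, the number of rounds in Theorem 2 is polynomial in $m$, $k$, and $\log(r\Delta/\varepsilon)$. Proposition 5 below shows that this fails in the original variables.

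## 5. Lower bounds

Example 1 shows that the logarithm of $\Delta/\varepsilon$ is needed for $m=3$. A logarithmic bound for the pure integer version of that example appears in [9], and aggregation carries it to a single row.

**Proposition 4.** *For every integer $h\ge2$ there is a bounded pure integer knapsack set with seven variables that has a valid inequality of split rank at least $\log_4(2h/3)$. All data, including the inequality, are integers of size $O(h^5)$.*

*Proof.* Declare $w$ integer in Example 1. The step from $(c,4w)$ to $(c,w)$ remains valid when $w\ge1$. Indeed, for a split that involves $w$ and whose open strip contains $(c,w)$, the points $(c,0)$ and $(c,2w)$ lie outside the strip.

Introduce integer slacks $z_i\in[0,2h]$ and the bounds $0\le x_i\le2$ and $0\le w\le h$. Let

$$\ell=(x_1+x_2+x_3-2)+\sum_{i=1}^3(4h)^i(hx_i-w-z_i).$$

Each of the four residuals is less than $4h$ in absolute value. So at an integer point, $\ell=0$ forces all of them to vanish, and then $w=0$. Hence $w+h\ell\le0$ is valid for the knapsack set defined by $\ell\le0$ and the bounds.

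The substitution $z_i=hx_i-w$ embeds $Q_h$ in the face $\ell=0$ of the LP relaxation, and it takes integer forms to integer forms. The inequality is therefore still violated after $t$ rounds whenever $\frac23h\,4^{-t}\ge1$. □

Finally, it is not enough for each block to be described by its convex hull. The proof follows the inductive method of [8].

**Proposition 5.** *Let $\Sigma=conv\{000,011,101,110\}$ and $r=4t+2$. Let $Q$ be the set of points of $\Sigma^r$ whose coordinates sum to $6t+3$. Every integer point of $\Sigma^r$ violates this equation by at least 1, but $Q^{(t)}\ne\emptyset$.*

*Proof.* The first claim follows from parity. Let $A_k$ consist of the points of $Q$ with $k$ blocks at the centre $(\frac12,\frac12,\frac12)$ and the others at vertices.

Let $k\ge6$ be even and $p\in A_k$. Choose four centred blocks and replace them by vertices, exactly one of which is $000$, in all possible ways. The resulting points lie in $A_{k-4}$, and their average is $p$.

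Suppose that $yp\notin\mathbb Z$ for an integer vector $y$. Call a centred block odd or even according to the sum of $y$ on it. Each kind occurs an odd number of times, so we can choose three blocks of one kind and one of the other. With this choice, $y$ is integer at all the resulting points.

By induction, $A_{4j+2}\subseteq Q^{(j)}$ for $j\le t$. The set $A_r$ contains the centre of $\Sigma^r$. □

## 6. Concluding remarks

Studying a single constraint together with its bounds can give much stronger cuts than an MIR inequality, as [1] demonstrates. For the bounded separable sets considered here, we have shown that this advantage amounts to only polylogarithmically many rounds, up to a tolerance. The conclusion persists in the presence of arbitrarily many variable bounds, disjoint generalized upper bounds, and convex constraints within the options.

The result is asymptotic, and we have not tried to reduce its very large exponent. It counts rounds of the full closure and does not give an efficient way to select cuts. Determining the true power of the logarithm remains open. It would also be interesting to know which integral polytopes can replace the simplices that describe the blocks. Proposition 5 excludes some, and path and flow polytopes are natural next candidates.
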